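# TWO EM STEPS PER REGULARIZATION STEP CAN DESTROY THE CONVERGENCE OF EM-TYPE ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM-Type algorithms for Poisson data alternate one expectation maximization (EM) step with one regularization step, and they converge for convex regularizers. We show that this result cannot be extended to any larger number $K$ of EM steps. Our examples use total variation, exact regularization steps, consistent data, and specially constructed nonnegative matrices with unit column sums. The regularization parameter is any $\beta\in(0,1]$, and the objective has a unique minimizer. For each $K\ge2$, the algorithm can imitate a prescribed smooth flow, slowed down, as accurately as we wish. In particular, it can oscillate forever or be chaotic. Moreover, there is a single $20\times21$ problem on which the algorithm, started from a constant image, fails to converge for every sequence of step numbers $K_k\ge2$. The corresponding algorithm for Gaussian noise converges for every fixed $K$.

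*2020 Mathematics Subject Classification.* 90C25, 94A08, 37N40.

*Key words and phrases.* Expectation maximization, Richardson-Lucy, SART, total variation, non-convergence, replicator equation.

## 1. Introduction

In emission tomography, microscopy and astronomy, an image $x\in\mathbf R^N$ is observed through counts $y_i\sim\mathrm{Poisson}\{(Ax)_i\}$, where $A$ is a nonnegative matrix. With a regularizer $J$ and a parameter $\beta>0$, the maximum *a posteriori* estimate solves

$$\underset{x\ge0}{\text{minimize}}\quad E(x):=\sum_i\big((Ax)_i-y_i\log(Ax)_i\big)+\beta J(x).\tag{1}$$

The EM-Type algorithms of Yan, Bui, Cong and Vese [17] alternate the EM iteration [13] with a weighted Poisson denoising problem. For convex $J$ they converge to a minimizer of (1) [17, Theorem 3.5]. Unlike the earlier guarantees in [3, 7], this requires neither damping nor a small $\beta$. Modrzyk, Bretin and Maxim [11] recently proved an $O(1/k)$ rate for the same iteration.

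These results concern one EM step per regularization step. The EM+TV implementations [18, 19] treat the number $K$ of EM steps as a parameter. For $K\ge2$ the limit need not minimize (1), but it is natural to expect that a limit exists. For Gaussian noise it does (section 6).

We show that for Poisson data $K=1$ is the only safe choice. In all the following results, $J$ is the total variation (TV), $A$ has unit column sums, $\beta\in(0,1]$ is arbitrary, and (1) has a unique minimizer.

- For each $K\ge2$, suitable problems with $4n+1$ pixels make the algorithm a small-step discretization of any given smooth replicator equation with $n$ species and an interior rest point, up to an arbitrarily small $C^r$ error (Theorem 4.2).
- Hence there are problems on which nearly all the intensity in three regions keeps passing from one region to another, also under Poisson noise at high counts as far as non-convergence is concerned. Other problems give positive entropy, or arbitrarily many attracting fixed points (Corollary 4.4).
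- On one problem, the iterates from a constant image fail to converge for all choices $K_k\ge2$ and all non-summable damping factors (Theorem 5.1).

We know of no earlier counterexample to the convergence of this algorithm. The closest work in spirit is by Charles and Rush [4], who showed that repeated local gradient steps in federated averaging can produce a non-gradient field. Counterexamples for other convex optimization methods are in [2]. The realization of prescribed dynamics within a restricted class of systems goes back to Smale [15] and Poláčik [12]; see [1] for learning in games. Our density argument adapts the differentiation argument for ridge functions in [10], and Lemma 3.3 uses the classical monotonicity of EM [6, 16].

Section 2 states the algorithm, and section 3 constructs and analyzes a family of test problems. Section 4 treats a fixed $K$, and section 5 treats all $K\ge2$ at once. The Gaussian case is in section 6, followed by a short conclusion.

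## 2. EM-Type Algorithms with Several EM Steps

Let $s_j=\sum_iA_{i,j}>0$. For positive images $x$ and $t$, the EM step and the regularization step are

$$EM(x)_j=\frac{x_j}{s_j}\sum_i\frac{A_{i,j}y_i}{(Ax)_i},\qquad R(t)=\operatorname*{argmin}_{x>0}\ \sum_js_j(x_j-t_j\log x_j)+\beta J(x).$$

Until section 6 we take $J(x)=\sum_j|x_{j+1}-x_j|$. The objective defining $R$ is strictly convex and tends to infinity at the boundary of the orthant and at infinity. Thus $R(t)$ is unique and depends continuously on $(t,s)$. Put $T_K=R\circ EM^K$.

> **Algorithm 1.** EM-Type algorithm with several EM steps.
>
> **Input:** $x^0>0$, integers $K_k\ge1$, damping factors $w_k\in(0,1]$.
>
> **for** $k=0,1,2,\dots$ **do** $\quad x^{k+1}=(1-w_k)x^k+w_kT_{K_k}(x^k)$.

The algorithm of [17] is the case $K_k=w_k=1$. We call the data *consistent* if $y=Ax$ for some $x>0$.

Let $\Delta$ be the probability simplex in $\mathbf R^n$, let $\Delta^\circ$ be its relative interior, and let $\mathbf 1$ be the vector of ones. For $f:\Delta\to\mathbf R^n$, write $\bar f(\xi)=f(\xi)-(\xi\cdot f(\xi))\mathbf 1$. The *replicator equation* [9] of $f$ is

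$$\dot\xi_g=\xi_g\bar f_g(\xi),\qquad g=1,\dots,n.\tag{2}$$

Every smooth vector field $V$ with compact support in $\Delta^\circ$ has this form, with $f_g=V_g/\xi_g$. The Kullback-Leibler divergence is denoted by $D_{KL}$.

## 3. A Family of Test Problems

### 3.1. The Construction

Fix $\beta\in(0,1]$, $n\ge2$ and $\xi^*\in\Delta^\circ$, and let $N=4n+1$. The pixels $1,5,\dots,4n+1$ are *walls*. Between them lie $n$ *cells*. Cell $g$ consists of the pixels $4g-1+\sigma$, $\sigma\in\{-1,0,1\}$, which we label $(g,\sigma)$.

The *mass* of cell $g$ in an image $x$ is $m_g=\sum_\sigma x_{g\sigma}$, and its *shares* are $\pi_{g\sigma}=x_{g\sigma}/m_g$. We write $\xi\otimes q$ for the array $(\xi_gq_\sigma)$.

Put $a=\beta/2$ and $a_l=(1-2^{-l})a$, and define vectors indexed by $\sigma$:

$$p_\sigma=\frac{1+a\sigma}3,\qquad q^l_\sigma=\frac{1+a_l\sigma}3,\qquad d_\sigma=1-\frac{3\sigma}\beta,\qquad e=(1,-2,1).$$

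Then $q^0$ is uniform, and

$$q^{l+1}=\tfrac12(q^l+p),\qquad d\cdot q^l=2^{-l},\qquad d\cdot p=e\cdot p=e\cdot q^l=0.\tag{3}$$

A *probe* is a pair $(u,v)\in\mathbf R^n\times\mathbf R^n$ such that $u\cdot\xi^*=0$ and all entries of $b=u\otimes d+v\otimes e$ lie in $[-\frac14,\frac14]$. Take finitely many probes $(u_h,v_h)$ with arrays $b_h$ and weights $c_h>0$. Let $\delta>0$ satisfy $\delta\sum_hc_h<\frac12$. The rows of $A$ and the data are as follows; entries not listed are zero.

| Rows | Entries | Data |
|---|---|---|
| one for each wall | $1$ on that wall | $4$ |
| one for each $\sigma$ | $\frac12$ on $(g,\sigma)$, all $g$ | $\frac12p_\sigma$ |
| one for each $h$ | $\frac13\delta c_h(1+2b_{h,g\sigma})$ on $(g,\sigma)$ | $\frac13\delta c_h$ |
| one for each $h$ | $\frac23\delta c_h(1-b_{h,g\sigma})$ on $(g,\sigma)$ | $\frac23\delta c_h$ |
| one more | $\frac12-\delta\sum_hc_h$ on all cell pixels | $\frac12-\delta\sum_hc_h$ |

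All column sums equal $1$. By (3), the rows that do not belong to walls satisfy

$$\sum_\sigma A_{i,g\sigma}\,p_\sigma=y_i\quad\text{for every }g,\qquad\sum_iy_i=1.\tag{4}$$

So the data are consistent.

An EM step sets every wall to $4$ and makes the total cell mass equal to $1$. Its result does not change if the cell part of $x$ is multiplied by a positive constant. We may therefore assume that the total cell mass is $1$ and omit the walls.

Let $Q_\sigma=\sum_gx_{g\sigma}$ and $\theta_h=\sum_{g,\sigma}b_{h,g\sigma}x_{g\sigma}$, so that $|\theta_h|\le\frac14$. We have

$$\frac13\,\frac{1+2b}{1+2\theta}+\frac23\,\frac{1-b}{1-\theta}=1-(b-\theta)\psi(\theta),\qquad\psi(\theta):=\frac{2\theta}{(1-\theta)(1+2\theta)}.$$

Consequently,

$$EM(x)_{g\sigma}=x_{g\sigma}\Big(\rho_\sigma-\delta\sum_hc_hb_{h,g\sigma}\psi(\theta_h)\Big),\qquad\rho_\sigma=\frac12+\frac{p_\sigma}{2Q_\sigma}+\delta\sum_hc_h\theta_h\psi(\theta_h).\tag{5}$$

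The Taylor coefficients of $\psi$ at $0$ are $\psi_m=\frac23(1-(-2)^m)$, and they are nonzero for all $m\ge1$.

### 3.2. The Regularization Step Flattens the Cells

For $\xi\in\Delta$, let $X(\xi)$ be the image with value $\xi_g/(3-2\beta)$ on cell $g$, value $4/(1+\beta)$ on the two outer walls, and value $4/(1+2\beta)$ on the other walls.

**Lemma 3.1.** *Let $t>0$ have wall values $4$ and cell masses $m\in\Delta^\circ$. Suppose that its shares satisfy*

$$1-2\beta<(3-2\beta)\pi_{g\sigma}<1\qquad\text{for all }g\text{ and }\sigma=\pm1.\tag{6}$$

*Then $R(t)=X(m)$. Condition (6) always holds if $\beta=1$. For any $\beta\in(0,1]$, it holds if the shares of each cell lie in a fixed neighborhood of the segment $[q^0,p]$.*

*Proof.* The optimality conditions are

$$1-t_j/x_j+\beta(\zeta_{j-1}-\zeta_j)=0,\qquad\zeta_j\in\partial|\cdot|(x_{j+1}-x_j),\qquad\zeta_0=\zeta_N=0.\tag{7}$$

In $x=X(m)$ the walls are at least $4/3$ and the cells are at most $1$. Hence $\zeta=-1$ on the edge entering a cell from the left, and $\zeta=1$ on the edge leaving it. This gives (7) at the walls.

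In cell $g$, put $\lambda_\sigma=t_{g\sigma}/x_{g\sigma}=(3-2\beta)\pi_{g\sigma}$. On its two inner edges choose

$$\zeta'=-1+(1-\lambda_{-1})/\beta,\qquad\zeta''=1-(1-\lambda_1)/\beta.$$

Then (7) holds at $\sigma=\pm1$. It holds at $\sigma=0$ because $\sum_\sigma\lambda_\sigma=3-2\beta$. Condition (6) says exactly that $|\zeta'|,|\zeta''|<1$.

For $\beta=1$, (6) reads $-1<\pi_{g\sigma}<1$. For shares in $[q^0,p]$ we have $1-\frac76\beta\le\lambda_\sigma\le1-\frac16\beta$. This proves the last two assertions. $\square$

**Lemma 3.2.** *If the $u_h$ span $(\xi^*)^\perp$, then $x^*=X(\xi^*)$ is the unique minimizer of (1).*

*Proof.* By (3) and (5),

$$EM(\xi^*\otimes q^l)=\xi^*\otimes q^{l+1},\tag{8}$$

since all $\theta_h$ vanish. Thus (7) holds with $x=x^*$ and $t=EM(x^*)$, and $|\zeta_j|<1$ on the inner edges of the cells.

Let $E_0=E-\beta J$. Since $\partial_jE_0(x^*)=1-t_j/x_j^*$, we obtain

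$$E(x)-E(x^*)=\big[E_0(x)-E_0(x^*)-\nabla E_0(x^*)\cdot(x-x^*)\big]+\beta\sum_j\big[|x_{j+1}-x_j|-\zeta_j(x_{j+1}-x_j)\big].$$

All brackets are nonnegative. If they vanish, then $Ax=Ax^*$, because $y>0$, and $x$ is constant on each cell. In that case $x$ and $x^*$ have the same walls and the same total cell mass, and the masses of $x$ satisfy $u_h\cdot m=0$ for all $h$. Hence $x=x^*$. $\square$

### 3.3. The EM Steps Move Mass Between Cells

Let $F_K(\xi)\in\Delta$ be the vector of cell masses of $EM^K(\xi\otimes q^0)$. Suppose that $x>0$ is constant on each cell, with masses proportional to $\xi$. Whenever $EM^K(x)$ satisfies (6), Lemma 3.1 gives

$$T_K(x)=X(F_K(\xi)).\tag{9}$$

To describe $F_K$, define for $0\le l<K$

$$\kappa_{l,K}=\sum_\sigma d_\sigma\frac{q^K_\sigma q^l_\sigma}{q^{l+1}_\sigma},\qquad\gamma_{l,K}=-\sum_\sigma e_\sigma\frac{q^K_\sigma q^l_\sigma}{q^{l+1}_\sigma}.$$

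These numbers are bounded uniformly in $l$ and $K$. Adding the three terms of $\gamma_{l,K}$ gives

$$\gamma_{l,K}=\frac23\,\frac{(a_K-a_{l+1})(a_{l+1}-a_l)}{1-a_{l+1}^2}.\tag{10}$$

Put $\Gamma_{K,m}=\sum_{l<K}2^{-lm}\gamma_{l,K}$ for $m\ge1$. By (10),

$$\Gamma_{1,m}=0,\qquad0<\Gamma_{2,m}\le\Gamma_{K,m}\le1\quad(K\ge2).\tag{11}$$

Finally, let

$$P^K_{u,v}(\xi)=\sum_{l<K}(\gamma_{l,K}v-\kappa_{l,K}u)\,\psi(2^{-l}u\cdot\xi),\qquad f^K=\sum_hc_hP^K_{u_h,v_h}.\tag{12}$$

**Lemma 3.3.** *Fix the probes and their weights, and let $\delta\to0$.*

*(a) Let $B\subset\Delta^\circ$ be compact. Uniformly in $\xi\in B$ and $K\ge1$,*

$$F_K(\xi)_g=\xi_g\big(1+\delta\bar f^K_g(\xi)\big)+O(\delta^2\log^2\delta),$$

*and the shares of each cell of $EM^K(\xi\otimes q^0)$ are $q^K+O(\delta|\log\delta|)$.*

*(b) For fixed $K$, these shares are $q^K+O(\delta)$ uniformly on $\Delta^\circ$. Moreover, $F_K(\xi)_g=\xi_g(1+\delta\phi_g(\xi,\delta))$, where $\phi$ is smooth on $\Delta\times[0,\delta_0]$ for some $\delta_0>0$, $\phi(\cdot,0)=\bar f^K$, and $\phi(\xi^*,\delta)=0$.*

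*Proof.* Let $x^l=EM^l(\xi\otimes q^0)$, and let $Q^l,\theta^l,\rho^l,m^l,\pi^l$ be the corresponding quantities. Put $L=\lceil\log_2(1/\delta)\rceil$ and $\omega=\delta L$.

First let $K\le L$. Summing (5) over $g$ gives $Q^{l+1}=\frac12(Q^l+p)+O(\delta)$. Therefore $Q^l=q^l+O(\delta)$ and $\rho^l_\sigma=q^{l+1}_\sigma/q^l_\sigma+O(\delta)$, uniformly in $l$. By (5),

$$x^K_{g\sigma}=\xi_gW_\sigma\prod_{l<K}\Big(1-\frac\delta{\rho^l_\sigma}\sum_hc_hb_{h,g\sigma}\psi(\theta^l_h)\Big),\qquad W_\sigma=\frac13\prod_{l<K}\rho^l_\sigma=q^K_\sigma+O(\omega).\tag{13}$$

Hence $x^l_{g\sigma}=\xi_gq^l_\sigma(1+O(\omega))$ for $l\le L$. This proves the statement about shares, and by (3) it gives $\theta^l_h=2^{-l}u_h\cdot\xi+O(\omega)$.

Inserting this in (13), expanding the product, and summing over $\sigma$, we get

$$F_K(\xi)_g/\xi_g=\sum_\sigma W_\sigma+\delta f^K_g(\xi)+O(\omega^2).$$

The first term does not depend on $g$, and $\sum_gF_K(\xi)_g=1$. So this term equals $1-\delta\,\xi\cdot f^K(\xi)+O(\omega^2)$. This proves (a) for $K\le L$.

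Now let $K>L$, and put $\chi^l_g=\sum_\sigma p_\sigma\log(x^l_{g\sigma}/p_\sigma)$. Jensen's inequality and (4) give, with $i$ ranging over the rows that do not belong to walls,

$$\chi^{l+1}_g-\chi^l_g=\sum_\sigma p_\sigma\log\sum_i\frac{A_{i,g\sigma}y_i}{(Ax^l)_i}\ge\sum_iy_i\log\frac{y_i}{(Ax^l)_i}\ge0.$$

Both $x^L$ and $\xi\otimes p$ are probability vectors, and their ratio is $1+O(\omega)$. Hence $D:=D_{KL}(\xi\otimes p,x^L)=O(\omega^2)$. For $l\ge L$,

$$D-\sum_g\xi_g(\chi^l_g-\chi^L_g)=D_{KL}(\xi\otimes p,x^l)=D_{KL}(\xi,m^l)+\sum_g\xi_gD_{KL}(p,\pi^l_g).$$

It follows that $\chi^l_g-\chi^L_g$ and $D_{KL}(p,\pi^l_g)$ both lie in $[0,D/\xi_g]$.

Since $\log m^l_g=\chi^l_g+D_{KL}(p,\pi^l_g)$, we conclude that $m^K=m^L+O(\omega^2)$ on $B$. Pinsker's inequality gives $\pi^K_g=p+O(\omega)$, and $p=q^K+O(\delta)$. Finally, $f^K-f^L=O(2^{-L})=O(\delta)$ by (12), because $\psi(0)=0$ and $q^K-q^L=O(2^{-L})$. This proves (a).

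For fixed $K$, (5) shows that $x^K_{g\sigma}/\xi_g$ is a rational function of $(\xi,\delta)$ whose denominators do not vanish on $\Delta\times[0,\delta_0]$. It equals $q^K_\sigma$ at $\delta=0$. This gives the shares in (b) and the smoothness of $\phi$. The value of $\phi(\cdot,0)$ follows from (a), and $\phi(\xi^*,\delta)=0$ follows from (8). $\square$

**Remark 1.** For $K=1$ the vectors $v_h$ disappear from (12), and $f^1=-\sum_hc_hu_h\psi(u_h\cdot\xi)$ is the gradient of a concave function. For $K\ge2$, a probe senses the image through $u_h$ and also pushes it along the unrelated direction $v_h$. One EM step writes the pattern $e$ into the cells, and the later EM steps convert that pattern into mass.

## 4. Several EM Steps Can Imitate a Prescribed Flow

In this section $K_k=K\ge2$ is fixed and $w_k=1$.

**Lemma 4.1.** *Let $r\ge1$. Every smooth $f:\Delta\to\mathbf R^n$ with $f(\xi^*)=0$ is a $C^r$ limit of functions $f^K$ of the form (12) in which the $u_h$ span $(\xi^*)^\perp$.*

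*Proof.* Let $\mathcal C$ be the $C^r$ closure of the convex cone generated by the $P^K_{u,v}$, where $(u,v)$ ranges over all probes. Let $\mathcal P_m$ be the space of $\mathbf R^n$-valued polynomials on $\Delta$ of degree at most $m$ that vanish at $\xi^*$. We show by induction that $\mathcal P_m\subset\mathcal C$, starting from $\mathcal P_0=\{0\}$.

Let $u\cdot\xi^*=0$ and $\|v\|_\infty\le\frac1{16}$. For small $\epsilon>0$, the pair $(\epsilon u,v)$ is a probe. Expanding $\psi$ gives, in $C^r$,

$$P^K_{\epsilon u,v}=H_\epsilon+\epsilon^m\psi_m\Gamma_{K,m}\,v\,(u\cdot\xi)^m+O(\epsilon^{m+1}),\qquad H_\epsilon\in\mathcal P_{m-1}.$$

By induction $-H_\epsilon\in\mathcal C$, so $\epsilon^{-m}(P^K_{\epsilon u,v}-H_\epsilon)\in\mathcal C$. Let $\epsilon\to0$. Since $\psi_m\Gamma_{K,m}\ne0$ by (11), and $v$ may be replaced by $-v$, the cone contains every real multiple of $v(u\cdot\xi)^m$.

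As $u$ ranges over $(\xi^*)^\perp$, the function $u\cdot\xi$ ranges over all linear forms in $\xi-\xi^*$. The $m$-th powers of linear forms span the homogeneous polynomials of degree $m$. Hence $\mathcal P_m\subset\mathcal C$.

Polynomials approximate smooth functions in $C^r(\Delta)$, so $f\in\mathcal C$. The spanning condition is met by adding probes with arbitrarily small weights. $\square$

**Theorem 4.2.** *Let $K\ge2$, $\beta\in(0,1]$, $n\ge2$, $r\ge1$, $\eta>0$ and $\xi^*\in\Delta^\circ$. Let $f:\Delta\to\mathbf R^n$ be smooth with $f(\xi^*)=0$. For every sufficiently small $\delta>0$ there is a problem with $4n+1$ pixels, unit column sums and consistent data that has the following properties.*

1. *The unique minimizer of (1) is $X(\xi^*)$.*
2. *For all $\xi\in\Delta^\circ$ we have $T_K(X(\xi))=X(F(\xi))$, where*
$$F(\xi)_g=\xi_g(1+\delta\phi_g(\xi)),\qquad\phi(\xi^*)=0,\qquad\|\phi-\bar f\|_{C^r(\Delta)}\le\eta.$$
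3. *The map $T_K$ sends an open set $U$ into $X(\Delta^\circ)$, and $U$ contains every positive image that is constant on each cell. If $\beta=1$, then $U$ is the whole positive orthant.*

*Proof.* By Lemma 4.1, choose probes whose $u_h$ span $(\xi^*)^\perp$ and for which $\|\bar f^K-\bar f\|_{C^r}\le\eta/2$. Lemma 3.2 gives property 1.

Let $U$ be the open set of $x>0$ for which $EM^K(x)$ satisfies (6). For small $\delta$, Lemmas 3.1 and 3.3(b) give property 3. Property 2 follows from (9) and Lemma 3.3(b). $\square$

Every rest point in $\Delta^\circ$ of a smooth replicator equation can serve as $\xi^*$, since $f$ may be replaced by $\bar f$. To pass from flows to iterates, we use a standard fact about Euler polygons.

**Lemma 4.3.** *Let $V$ be a smooth vector field on $\Delta^\circ$ with an orbitally asymptotically stable periodic orbit $\Lambda$. Let $B$ be a compact subset of its basin, and let $\epsilon>0$. Then there are a compact set $B'\subset\Delta^\circ$ and a number $\eta>0$ with the following property. Suppose that $\xi^0\in B$, $0<\tau_k\le\eta$, $\sum\tau_k=\infty$, and*

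$$\xi^{k+1}=\xi^k+\tau_k\big(V(\xi^k)+\varepsilon_k\big),\qquad|\varepsilon_k|\le\eta,\qquad\text{whenever }\xi^k\in B'.$$

*Then the sequence stays in $B'$ and comes within $\epsilon$ of each point of $\Lambda$ infinitely often.*

*Proof.* By decreasing $\epsilon$ and enlarging $B$, we may assume that $B$ contains the $\epsilon$-neighborhood of $\Lambda$. Attraction is uniform on $B$. So there is a time $t_0$ such that every trajectory from $B$ passes within $\epsilon/2$ of each point of $\Lambda$ during $[0,t_0]$, and stays within $\epsilon/2$ of $\Lambda$ afterwards.

Let $B'$ be a compact neighborhood of the union of these trajectories over $[0,t_0+1]$. By Gronwall's inequality, the polygon through the $\xi^k$ stays within $O(\eta)$ of the trajectory from $\xi^0$ during that interval. For small $\eta$, its vertices therefore remain in $B'$ and come within $\epsilon$ of each point of $\Lambda$, and its first vertex after time $t_0$ lies in $B$. We repeat the argument from that vertex. $\square$

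**Corollary 4.4.** *Let $K\ge2$ and $\beta\in(0,1]$. Each of the following occurs for a problem with unit column sums, consistent data and a unique minimizer.*

*(a) There are 13 pixels. From a positive constant image, each of the three cells carries at least 99% of the total cell mass for infinitely many $k$. If $\beta=1$, this holds for almost every positive initial image.*

*The iterates from a constant image also fail to converge for every nonnegative pair $(A',y')$ near $(A,y)$. For Poisson data with mean $\nu y$, they fail to converge with probability tending to $1$ as $\nu\to\infty$.*

*(b) There are 17 pixels, and $T_K$ has positive topological entropy on a compact forward-invariant set.*

*(c) There are 9 pixels, and $T_K$ has at least any prescribed number of attracting fixed points.*

*Proof.* (a) Take $n=3$ and $\xi^*=(\frac12,\frac14,\frac14)$. Put $z=\xi-\xi^*$ and $\Pi(\xi)=64\xi_1^2\xi_2\xi_3$. The function $\log\Pi$ is strictly concave, with maximum $0$ at $\xi^*$.

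Choose $\lambda\in(0,\frac12)$ so small that the closed curve $\Lambda=\{\Pi=\lambda\}$ passes within $1/200$ of each vertex of $\Delta$. Using the cross product, define

$$f(\xi)=\mathbf 1\times z+(\Pi(\xi)-\lambda)z.$$

Since $f\perp\mathbf 1$, we have $|\bar f|\ge|f|\ge\sqrt3|z|$. Along (2),

$$\frac d{dt}\log\Pi=-4z\cdot f=-4(\Pi-\lambda)|z|^2.$$

Thus $\Lambda$ is an orbitally asymptotically stable periodic orbit with basin $\Delta^\circ\setminus\{\xi^*\}$.

Apply Theorem 4.2 with $r=1$. Both $\phi$ and $\bar f$ vanish at $\xi^*$, so $\phi=\bar f+O(\eta|z|)$. Also $\xi\cdot\phi=0$. Therefore

$$\log\frac{\Pi(F(\xi))}{\Pi(\xi)}=4\sum_g\xi^*_g\log(1+\delta\phi_g)=-4\delta|z|^2\big(\Pi-\lambda+O(\eta+\delta)\big).$$

Let $\eta$ and $\delta$ be small. Whenever $|\Pi-\lambda|\ge\lambda/4$, one step moves $\log\Pi$ toward $\log\lambda$ by at least $\delta\lambda|z|^2/2$. Every step changes $\log\Pi$ by $O(\delta)$.

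Hence the annulus $B=\{|\Pi-\lambda|\le\lambda/2\}$ is mapped into its interior, and every orbit in $\Delta^\circ\setminus\{\xi^*\}$ enters it. There is no fixed point in $B$, because $|\phi|\ge|z|$. Lemma 4.3 with $\epsilon=1/200$ gives the 99% assertion for all these orbits.

A constant image is mapped to $X(F(\mathbf 1/3))$, and $F(\mathbf 1/3)\ne\xi^*$ for small $\delta$. If $\beta=1$, the only exceptional initial images are those for which $EM^K(x)$ has cell masses $\xi^*$. The masses are analytic in $x$ and not identically $\xi^*$, so these images form a null set.

For the perturbation statement, choose a compact neighborhood $W\subset U$ of $X(B)$ in the positive orthant with $T_K(W)\subset X(B)$. Then three facts hold:

- $T_K(W)\subset\operatorname{int}W$;
- $T_K$ has no fixed point in $W$;
- the orbit of $\mathbf 1$ enters $\operatorname{int}W$.

They persist for $(A',y')$ near $(A,y)$, because $T_K(x)$ is jointly continuous in $(x,A,y)$. The perturbed orbit is then trapped in $W$. It cannot converge, since its limit would be a fixed point. All constant images have the same first iterate.

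Finally, multiplying the data by $\nu$ multiplies the iterates after $x^0$ by $\nu$, since $J$ is homogeneous of degree one. Poisson data with mean $\nu y$, divided by $\nu$, tend to $y$ in probability.

(b) Let $\mathcal H$ be Smale's horseshoe map [14], realized as the time-one map of a smooth, compactly supported, 1-periodic field $Y(\vartheta,z)$ on the plane. We use the following property. The square $\Sigma=[-1,1]^2$ contains disjoint closed vertical strips $\Sigma_0,\Sigma_1$ such that $\mathcal H(\Sigma_i)\subset\mathbf R\times(-1,1)$. One vertical side of each strip is mapped into $\{z_1<-1\}$ and the other into $\{z_1>1\}$.

Take $n=4$. Embed the product of $\mathbf R/\mathbf Z$ with a large disc in $\Delta^\circ\setminus\{\xi^*\}$. Extend the field $(\dot\vartheta,\dot z)=(1,Y)$ to a field with compact support in $\Delta^\circ\setminus\{\xi^*\}$, and apply Theorem 4.2.

Join consecutive iterates by segments, each traversed in time $\delta$. Let $\eta$ and $\delta$ be small, and suppose that such a polygon meets $\vartheta=k$ at $z\in\Sigma$. By Gronwall's inequality, it continues with $\frac12\le\dot\vartheta\le2$ and meets $\vartheta=k+1$ at $\mathcal H(z)+O(\eta+\delta)$.

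For the orbit starting at $(\vartheta,z)=(0,(\alpha,0))$, let $Z_k(\alpha)$ be its crossing point with $\vartheta=k$. It is continuous in $\alpha$ as long as the earlier crossing points lie in $\Sigma$.

Let $(i_k)$ be any binary sequence. Suppose that $Z_k$ maps a compact interval $I_k$ to a path in $\Sigma_{i_k}$ joining its vertical sides; such an $I_0$ clearly exists. Then $Z_{k+1}(I_k)$ is a path in $\mathbf R\times(-1,1)$ joining $\{z_1<-1\}$ to $\{z_1>1\}$. So some subinterval $I_{k+1}$ has the same property for $\Sigma_{i_{k+1}}$. A point of $\bigcap I_k$ gives an orbit with $Z_k\in\Sigma_{i_k}$ for all $k$.

All these orbits stay in one compact subset of $\Delta^\circ$. If two polygons are close at equal times, then their crossing points are close, because $\dot\vartheta\ge\frac12$. Thus orbits whose first $k$ symbols differ are separated by a fixed distance within $2k/\delta+1$ iterations. The entropy on the closure of the union of these orbits is therefore at least $(\delta/2)\log2$.

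(c) Take $n=2$. Choose a field with compact support in $\Delta^\circ\setminus\{\xi^*\}$ and with the prescribed number of zeros at which its derivative is negative. These zeros persist under small $C^1$ perturbations, and they give fixed points of $F$ with $0<F'<1$ for small $\delta$. By property 3 and the continuity of $T_K$, their images under $X$ attract open sets of images. $\square$

## 5. One Problem for All Numbers of EM Steps

The problems of section 4 depend on $K$. This leaves open whether a good choice of $K$, made for the given problem or during the iteration, could restore convergence. We now exclude this, and damping as well.

We use a theorem of Hofbauer, Mallet-Paret and Smith [8]. For $n\ge5$, the hypercycle equation, which is (2) with $f_g(\xi)=\xi_{g-1}$ and indices modulo $n$, has an orbitally asymptotically stable periodic orbit in $\Delta^\circ$.

**Theorem 5.1.** *For every $\beta\in(0,1]$ there are a nonnegative $20\times21$ matrix with unit column sums and consistent positive data such that (1) has a unique minimizer and the following holds. For all integers $K_k\ge2$ and all $w_k\in(0,1]$ with $\sum w_k=\infty$, Algorithm 1 started from a positive constant image does not converge.*

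*Proof.* Let $n=5$, and let $\alpha$ be a point on the stable periodic orbit of the hypercycle. Change variables by

$$\xi_g\mapsto\frac{\xi_g/\alpha_g}{\sum_h\xi_h/\alpha_h}.$$

Differentiating $\log(\xi_g/\xi_h)$ shows that, up to a positive change of time, the hypercycle becomes (2) with $f(\xi)=G_0\xi$, where $(G_0\xi)_g=\alpha_{g-1}\xi_{g-1}$. This field $V$ therefore has an orbitally asymptotically stable periodic orbit $\Lambda$ through the barycenter $\mathbf 1/5$.

Let $\xi^*\in\Delta^\circ$ be proportional to $(1/\alpha_g)$, so that $G_0\xi^*=\mu\mathbf 1$ for some $\mu$. The matrix $G=G_0-\mu\mathbf 1\mathbf 1^T$ defines the same field $V$. It satisfies $G\xi^*=0$, and it has rank $4$ because $G_0$ is invertible.

For $h=1,\dots,5$, let $u_h$ be $\epsilon$ times the $h$-th row of $G$, let $v_h$ be $\frac1{16}$ times the $h$-th unit vector, and let $c_h=1$. For small $\epsilon>0$ these are probes. The matrix $A$ has $6+3+10+1=20$ rows, and Lemma 3.2 gives uniqueness of the minimizer. Since $\psi(\theta)=2\theta+O(\theta^2)$, (12) gives

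$$f^K(\xi)=\tfrac18\epsilon\,\Gamma_{K,1}G\xi+O(\epsilon^2),$$

uniformly in $K$.

Take $B'$ and $\eta$ from Lemma 4.3, with $B=\Lambda$ and accuracy one third of the diameter of $\Lambda$. Choose first $\epsilon$ and then $\delta$ sufficiently small. By Lemma 3.3(a) and (11), for all $K\ge2$ and $\xi\in B'$, identity (9) holds and

$$F_K(\xi)=\xi+\tfrac18\delta\epsilon\,\Gamma_{K,1}\big(V(\xi)+\varepsilon\big),\qquad|\varepsilon|\le\eta,\qquad\tfrac18\delta\epsilon\,\Gamma_{K,1}\le\eta.$$

Now run Algorithm 1 from a constant image. Write the cell masses of $x^k$ as $M_k\xi^k$ with $\xi^k\in\Delta$, and put $M_*=3/(3-2\beta)$. Then $\xi^0=\mathbf 1/5\in\Lambda$. As long as $\xi^k\in B'$, (9) shows that the iterates remain constant on each cell and that

$$M_{k+1}=(1-w_k)M_k+w_kM_*,\qquad\xi^{k+1}=\xi^k+\frac{w_kM_*}{M_{k+1}}\big(F_{K_k}(\xi^k)-\xi^k\big).$$

The numbers $M_k$ lie between $M_0$ and $M_*$. So the factors $w_kM_*/M_{k+1}$ lie in $(0,1]$ and have infinite sum. By (11), Lemma 4.3 applies. Hence $\xi^k$ stays in $B'$ and does not converge. Since $M_k$ is bounded away from zero, $x^k$ does not converge either. $\square$

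**Remark 2.** Theorem 5.1 extends, with a larger matrix, to two- and three-dimensional images with isotropic or anisotropic forward-difference TV. Give each line of the image parallel to the first axis its own copy of the measurements. The TV of the image is at least the sum of the TVs of these lines, with equality when the lines coincide. So the minimizer of (1), and every iterate from a constant image, repeats the one-dimensional one on each line.

## 6. Several SART Steps for Gaussian Noise

For comparison, we record that none of this can happen for weighted Gaussian noise with a fixed $K$. Let $S$ and $W$ be the diagonal matrices of column sums and row sums of $A$, both assumed positive. As in [17], put

$$E^G(x)=\tfrac12\|Ax-y\|_{W^{-1}}^2+\beta J(x),\qquad SART(x)=x+wS^{-1}A^TW^{-1}(y-Ax).$$

The following is a direct consequence of forward-backward splitting.

**Proposition 6.1.** *Let $J:\mathbf R^N\to\mathbf R$ be convex and bounded below, and let $E^G$ be coercive. For every $K\ge1$, $w\in(0,2)$ and $x^0$, the iteration*

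$$x^{k+1}=\operatorname*{argmin}_x\ \tfrac12\|x-SART^K(x^k)\|_S^2+w\beta J(x)$$

*converges.*

*Proof.* The matrix $P=S^{-1}A^TW^{-1}A$ is stochastic, and it is self-adjoint and positive semidefinite in the inner product defined by $S$. Its spectrum thus lies in $[0,1]$. Hence $P_K=I-(I-wP)^K$ has spectrum in $[0,2)$ and the same kernel as $P$.

Let $\bar x$ minimize the data term. Then $SART^K(x)=x-P_K(x-\bar x)$. So the iteration is forward-backward splitting with unit step for

$$\tfrac12\langle x-\bar x,P_K(x-\bar x)\rangle_S+w\beta J(x).$$

This function is bounded below by $cE^G-C$ for some $c>0$, so it has a minimizer. Forward-backward splitting with unit step converges for such a convex problem when the gradient of the smooth part has Lipschitz constant less than $2$ [5]. $\square$

## 7. Conclusion

Repeating the SART step replaces one convex problem by another. Repeating the EM step need not leave any minimization problem behind: two steps already allow oscillation and chaos under TV regularization. The convergence theorem of [17] therefore cannot be extended in the number of EM steps, even if that number is chosen adaptively or the outer iteration is damped.

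The examples are worst-case constructions. Their matrices are not discrete Radon transforms, the motion per iteration is of order $\delta$, and the objective varies by only $O(\delta)$ along the oscillation. Whether the same behavior occurs for matrices of line integrals remains open.

## References

[1] G. P. Andrade, R. Frongillo and G. Piliouras, *Learning in matrix games can be arbitrarily complex*, in "Proceedings of the 34th Conference on Learning Theory", 2021.

[2] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Mathematical Programming, **195** (2022), 553–603.

[3] C. Brune, M. Burger, A. Sawatzky, T. Kösters and F. Wübbeling, *Forward-backward EM-TV methods for inverse problems with Poisson noise*, preprint, 2009.

[4] Z. Charles and K. Rush, *Iterated vector fields and conservatism, with applications to federated learning*, in "Proceedings of the 33rd International Conference on Algorithmic Learning Theory", 2022.

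[5] P. L. Combettes and V. R. Wajs, *Signal recovery by proximal forward-backward splitting*, Multiscale Modeling and Simulation, **4** (2005), 1168–1200.

[6] I. Csiszár and G. Tusnády, *Information geometry and alternating minimization procedures*, Statistics and Decisions, Supplement **1** (1984), 205–237.

[7] P. J. Green, *On use of the EM algorithm for penalized likelihood estimation*, Journal of the Royal Statistical Society Series B, **52** (1990), 443–452.

[8] J. Hofbauer, J. Mallet-Paret and H. L. Smith, *Stable periodic solutions for the hypercycle system*, Journal of Dynamics and Differential Equations, **3** (1991), 423–436.

[9] J. Hofbauer and K. Sigmund, "Evolutionary Games and Population Dynamics", Cambridge University Press, 1998.

[10] M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer feedforward networks with a nonpolynomial activation function can approximate any function*, Neural Networks, **6** (1993), 861–867.

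[11] T. Modrzyk, E. Bretin and V. Maxim, *Right Bregman proximal gradient with application to Poisson inverse problems*, arXiv:2610.06579, 2026.

[12] P. Poláčik, *Imbedding of any vector field in a scalar semilinear parabolic equation*, Proceedings of the American Mathematical Society, **115** (1992), 1001–1008.

[13] L. Shepp and Y. Vardi, *Maximum likelihood reconstruction for emission tomography*, IEEE Transactions on Medical Imaging, **1** (1982), 113–122.

[14] S. Smale, *Differentiable dynamical systems*, Bulletin of the American Mathematical Society, **73** (1967), 747–817.

[15] S. Smale, *On the differential equations of species in competition*, Journal of Mathematical Biology, **3** (1976), 5–7.

[16] Y. Vardi, L. A. Shepp and L. Kaufman, *A statistical model for positron emission tomography*, Journal of the American Statistical Association, **80** (1985), 8–20.

[17] M. Yan, A. A. T. Bui, J. Cong and L. A. Vese, *General convergent expectation maximization (EM)-type algorithms for image reconstruction*, Inverse Problems and Imaging, **7** (2013), 1007–1029.

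[18] M. Yan, J. Chen, L. A. Vese, J. D. Villasenor, A. A. T. Bui and J. Cong, *EM+TV based reconstruction for cone-beam CT with reduced radiation*, Lecture Notes in Computer Science, **6938** (2011), 1–10.

[19] M. Yan and L. A. Vese, *Expectation maximization and total variation based model for computed tomography reconstruction from undersampled data*, Proceedings of SPIE, **7961** (2011), 79612X.
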